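# A SHORT PROOF OF THE CONVERGENCE OF HALPERN TYPE ITERATIONS FOR STRONGLY QUASI-NONEXPANSIVE SEQUENCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Khatibzadeh and Ranjbar [8] states that, in a Hilbert space, the Halpern iteration of a demiclosed, strongly quasi-nonexpansive sequence converges strongly to the common fixed point nearest the anchor, provided that the parameters $\alpha_n\in(0,1)$ tend to zero and have divergent sum. We give a short, self-contained proof. It uses no auxiliary lemma on real sequences, no distinction between monotone and non-monotone behaviour, and no preliminary bound on the iterates. The argument also allows errors that are summable or $o(\alpha_n)$, without requiring the mappings to be nonexpansive.

*2020 Mathematics Subject Classification:* 47H09, 47H10, 47J25, 47H05.

*Key words and phrases:* Halpern iteration, Strongly quasi-nonexpansive sequence, Strong convergence, Inexact iteration, Proximal point algorithm.

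## 1. INTRODUCTION

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. The arrows $\to$ and $\rightharpoonup$ stand for strong and weak convergence, and $F(T)$ is the fixed point set of $T:C\to C$. The mapping $T$ is *quasi-nonexpansive* if $F(T)\ne\emptyset$ and $\|Tx-q\|\le\|x-q\|$ for all $x\in C$ and $q\in F(T)$.

Consider quasi-nonexpansive mappings $T_n:C\to C$ with $S:=\bigcap_n F(T_n)\neq\emptyset$. They form a *strongly quasi-nonexpansive sequence* if, for every bounded sequence $(v_n)$ in $C$ and every $q\in S$,

$$\|v_n-q\|-\|T_nv_n-q\|\to0\quad\Longrightarrow\quad v_n-T_nv_n\to0. \tag{1.1}$$

We call $(T_n)$ *demiclosed* if, for all indices $n_1<n_2<\cdots$ and all points $v_j,p\in C$,

$$v_j\rightharpoonup p\ \text{ and }\ v_j-T_{n_j}v_j\to0\quad\Longrightarrow\quad p\in S. \tag{1.2}$$

This is condition (3.1) of [8]. Given $u,x_1\in C$ and $(\alpha_n)\subset(0,1)$, the Halpern type iteration is

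$$x_{n+1}=\alpha_nu+(1-\alpha_n)T_nx_n,\qquad n=1,2,3,\dots, \tag{HI}$$

and the basic conditions on its parameters are

$$\text{(i)}\ \ \lim_n\alpha_n=0,\qquad\text{(ii)}\ \ \sum_{n=1}^\infty\alpha_n=\infty. \tag{1.3}$$

For a single nonexpansive mapping, Halpern [5], Wittmann [16] and Xu [17] obtained strong convergence under (1.3) and further restrictions on $(\alpha_n)$. Suzuki [14] and Chidume and Chidume [4] removed these restrictions for averaged mappings, and Saejung [11] removed them for strongly nonexpansive mappings. Khatibzadeh and Ranjbar [8, Theorem 3.1] showed that (1.1)–(1.3) imply strong convergence of (HI) to the point of $S$ nearest $u$. A Banach space counterpart, for strongly relatively nonexpansive sequences, had been given by Aoyama, Kimura and Kohsaka [1].

The proofs of this theorem known to us first bound the iterates. They then derive a recursion $s_{n+1}\le(1-\alpha_n)s_n+\alpha_nt_n$, where $s_n$ is the squared distance from $x_n$ to the expected limit. Since $t_n$ is controlled only along certain subsequences, a separate analysis of the recursion is needed. The usual one has two cases, settled by Xu's lemma [17] and by Maingé's lemma on the last index of increase [9]; see [2, 13] for its use with resolvents. In [8], and in the extension to Hadamard spaces by Khatibzadeh and Mohebbi [7], that analysis is contained in a quoted lemma of Saejung and Yotkaew [12]. Related lemmas appear in He and Yang [6] and in the recent finite-dimensional work of Barros, Guigues, Behling and Santos [3].

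In this paper we avoid that recursion. We show that every sufficiently late step either multiplies $s_n$ by at most $1-\alpha_n$ or ends close to the limit, and the theorem follows at once.

Section 2 proves this statement about a single step. Section 3 deduces the theorem, compares the argument with earlier ones, and treats the inexact iteration. Section 4 recovers a known result on the proximal point algorithm.

## 2. TWO LEMMAS

The first lemma is well known. It ensures that the expected limit exists.

**Lemma 2.1.** *If the mappings $T_n:C\to C$ are quasi-nonexpansive, then $S$ is closed and convex.*

*Proof.* A point $p\in C$ belongs to $S$ if and only if $\|T_nx-p\|^2\le\|x-p\|^2$ for all $n$ and all $x\in C$; for the "if" part, take $x=p$. After $\|p\|^2$ is cancelled, each of these inequalities is affine and continuous in $p$. ■

Thus, when $S\ne\emptyset$, the nearest point $z=P_Su$ of $S$ to $u$ exists. Like every projection onto a closed convex set, it satisfies

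$$\langle u-z,p-z\rangle\le0,\qquad\forall p\in S. \tag{2.1}$$

**Lemma 2.2.** *Let $(T_n)$ be a strongly quasi-nonexpansive sequence satisfying (1.2), let $u\in C$ and $z=P_Su$, and let $(\alpha_n)\subset(0,1)$ tend to $0$. For an arbitrary sequence $(x_n)$ in $C$, put $w_n=\alpha_nu+(1-\alpha_n)T_nx_n$. Then, for each $\varepsilon>0$ and all sufficiently large $n$,*

$$\|w_n-z\|^2\le\max\{\varepsilon,\ (1-\alpha_n)\|x_n-z\|^2\}. \tag{2.2}$$

*Proof.* Suppose that (2.2) fails for all $n$ in an infinite set $J$. All bounds and limits below are taken along $J$. Put $y_n=T_nx_n$ and $\delta_n=\|x_n-z\|^2-\|y_n-z\|^2\ge0$. For $n\in J$,

$$(1-\alpha_n)\|x_n-z\|^2<\|w_n-z\|^2=\alpha_n\|u-z\|^2+(1-\alpha_n)\|y_n-z\|^2-\alpha_n(1-\alpha_n)\|y_n-u\|^2.$$

Rearranging and dividing by $\alpha_n(1-\alpha_n)$ gives

$$\frac{\delta_n}{\alpha_n}+\|y_n-u\|^2<\frac{\|u-z\|^2}{1-\alpha_n}. \tag{2.3}$$

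Hence $(y_n)$ is bounded and $\delta_n\to0$. It follows that $(x_n)$ is bounded and that $0\le\|x_n-z\|-\|y_n-z\|\le\sqrt{\delta_n}\to0$. Applying (1.1) with $q=z$ to the sequence equal to $x_n$ on $J$ and to $z$ elsewhere, we get $x_n-y_n\to0$.

After passing to an infinite subset of $J$, both $(x_n)$ and $(y_n)$ converge weakly to a point $p\in C$, and $p\in S$ by (1.2). By (2.3) and (2.1),

$$\begin{aligned}\limsup\|y_n-z\|^2&=\limsup\big(\|y_n-u\|^2-\|u-z\|^2+2\langle u-z,y_n-z\rangle\big)\\&\le2\langle u-z,p-z\rangle\le0.\end{aligned}$$

So $y_n\to z$, and therefore $w_n\to z$. This contradicts $\|w_n-z\|^2>\varepsilon$ on $J$. ■

## 3. STRONG CONVERGENCE FOR A STRONGLY QUASI-NONEXPANSIVE SEQUENCE

The following is Theorem 3.1 of [8], with the same hypotheses and conclusion.

**Theorem 3.1.** *Let $(T_n)$ be a strongly quasi-nonexpansive sequence of selfmappings of $C$ satisfying (1.2), and let $(\alpha_n)\subset(0,1)$ satisfy (1.3). For all $u,x_1\in C$, the sequence defined by (HI) converges strongly to $z=P_Su$.*

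*Proof.* Fix $\varepsilon>0$. By Lemma 2.2, there is $N$ such that (2.2) holds for all $n\ge N$, with $w_n=x_{n+1}$. By induction,

$$\|x_{n+1}-z\|^2\le\max\Big\{\varepsilon,\ \|x_N-z\|^2\prod_{k=N}^n(1-\alpha_k)\Big\},\qquad n\ge N.$$

The product tends to $0$ because $\sum_k\alpha_k=\infty$. Hence $\|x_n-z\|^2\le\varepsilon$ for all large $n$. ■

**Remark 3.1.** The simplification comes from the choice of the steps that are examined. Maingé's method [9] examines those with $s_{n+1}>s_n$, where $s_n=\|x_n-z\|^2$. At the other steps one knows only that $s_n$ does not increase, so the eventually monotone case needs its own argument. We examine the steps with $s_{n+1}>\max\{\varepsilon,(1-\alpha_n)s_n\}$. There are only finitely many of them, and the other steps bring $s_n$ down to $\varepsilon$ by themselves. Moreover, the single inequality (2.3) supplies boundedness, the premise of (1.1), and the norm estimate that turns weak convergence into strong convergence.

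**Remark 3.2.** Several ingredients are borrowed. Dividing by $\alpha_n$ at selected indices is part of the method of [9]; see also the proof of [13, Theorem 3.4]. Our expansion of $\|w_n-z\|^2$ is the one used in [7, Theorem 2.3], where $\delta_n$ is dropped from it and the lemma of [12] is applied. The passage from weak to strong convergence by comparing $\|y_n-u\|$ with $\|z-u\|$ is standard; see, for example, [10]. Iterating from an index $N$ to obtain the product $\prod(1-\alpha_k)$ is familiar from [16, 17].

Since the sequence in Lemma 2.2 is arbitrary, the lemma applies directly to perturbed iterations. The next theorem contains [8, Theorem 3.3], which assumes that $C=H$ and that $(T_n)$ is a strongly nonexpansive sequence.

**Theorem 3.2.** *Let $(T_n)$, $(\alpha_n)$ and $u$ be as in Theorem 3.1. Suppose that a sequence $(x_n)$ in $C$ satisfies*

$$x_{n+1}=\alpha_nu+(1-\alpha_n)T_nx_n+e_n,$$

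*where $\sum_n\|e_n\|<\infty$ or $\|e_n\|/\alpha_n\to0$. Then $x_n\to z=P_Su$.*

*Proof.* Fix $\varepsilon>0$ and put

$$d_n=\|x_n-z\|,\qquad b_n=\max\{d_n-2\varepsilon,0\},\qquad c_n=\max\{\|e_n\|-\varepsilon\alpha_n,0\}.$$

Under either assumption, $\sum_nc_n<\infty$. Choose $N$ such that $\sum_{n\ge N}c_n\le\varepsilon$ and such that (2.2), with $\varepsilon^2$ in place of $\varepsilon$, holds for $n\ge N$. Since $\sqrt{1-\alpha_n}\le1-\alpha_n/2$ and $1-\alpha_n/2\ge1/2$, for $n\ge N$ we have

$$\begin{aligned}d_{n+1}&\le\max\{\varepsilon,(1-\alpha_n/2)d_n\}+\|e_n\|\\&\le(1-\alpha_n/2)(2\varepsilon+b_n)+\varepsilon\alpha_n+c_n\\&=2\varepsilon+(1-\alpha_n/2)b_n+c_n.\end{aligned}$$

Thus $b_{n+1}\le(1-\alpha_n/2)b_n+c_n$, which gives $b_{n+1}\le b_N\prod_{k=N}^n(1-\alpha_k/2)+\varepsilon$. The product tends to $0$, so $\limsup_nd_n\le3\varepsilon$. As $\varepsilon$ is arbitrary, $d_n\to0$. ■

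## 4. THE PROXIMAL POINT ALGORITHM

As in [8, Theorem 5.1], we can recover a result that is essentially due to Wang and Cui [15]. Let $A$ be a maximal monotone operator on $H$, with resolvents $J_\lambda=(I+\lambda A)^{-1}$. We use the following standard facts.

- For $\lambda>0$, we have $F(J_\lambda)=A^{-1}(0)$.
- For $x\in H$ and $q\in A^{-1}(0)$, we have $\|J_\lambda x-q\|^2\le\|x-q\|^2-\|x-J_\lambda x\|^2$.
- If $a_j\in A(p_j)$, $p_j\rightharpoonup p$ and $a_j\to0$, then $0\in A(p)$.

**Corollary 4.1.** *Assume that $A^{-1}(0)\neq\emptyset$. Let $\lambda_n>0$ and $\alpha_n,\beta_n,\gamma_n\in(0,1)$ satisfy (1.3), $\alpha_n+\beta_n+\gamma_n=1$, $\liminf_n\lambda_n>0$ and $\liminf_n\gamma_n>0$. If $u,x_1\in H$ and*

$$x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_nJ_{\lambda_n}x_n+e_n,$$

*where $\sum_n\|e_n\|<\infty$ or $\|e_n\|/\alpha_n\to0$, then $x_n\to P_{A^{-1}(0)}u$.*

*Proof.* Put $\theta_n=\gamma_n/(1-\alpha_n)\in(\gamma_n,1)$ and $T_n=(1-\theta_n)I+\theta_nJ_{\lambda_n}$. Then $F(T_n)=A^{-1}(0)$. For $q$ in this set, convexity of the squared norm gives

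$$\|T_nx-q\|^2\le\|x-q\|^2-\theta_n\|x-J_{\lambda_n}x\|^2\le\|x-q\|^2-\|x-T_nx\|^2,$$

so $(T_n)$ is a strongly quasi-nonexpansive sequence.

Now suppose that $v_j\rightharpoonup p$ and $v_j-T_{n_j}v_j\to0$, and put $p_j=J_{\lambda_{n_j}}v_j$. Since $\liminf_n\theta_n>0$, we have $v_j-p_j\to0$. Hence $p_j\rightharpoonup p$, and the elements $(v_j-p_j)/\lambda_{n_j}\in A(p_j)$ tend to $0$. Therefore $0\in A(p)$, which proves (1.2). Theorem 3.2 with $C=H$ gives the conclusion. ■
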